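# HOW SMALL MUST THE CONSISTENCY LOSS BE? UNDERSTANDING LONG-RUN RLVR VIA ITS TWO ANCHORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent value-based method for reinforcement learning with verifiable rewards (RLVR) minimizes a squared consistency loss with two Kullback–Leibler (KL) anchors: weight $\beta$ on the reference policy and weight $\zeta$ on the previous iterate. We ask how small this loss must be in each round for the policy to stay accurate when training never stops. Suppose that the reference policy has pass rate at least $p$ and that the reward implied by each update lies in $[0,1]$. We prove that the worst-case amplification of loss into long-run error is, up to polylogarithmic factors,
$$1/p+1/\beta^2+e^{1/(\beta+\zeta)}/\beta .$$
No coverage of the optimal policy by the iterates is assumed. Neither anchor suffices alone: the amplification is infinite at $\beta=0$ and exponential in $1/\beta$ at $\zeta=0$. There is a sharp threshold at $\zeta\sim1/\log(1/\beta)$. Above it, we find the exact limit as $\beta\to0$: a loss of $s\beta^2\log(1/\beta)$ permits long-run error $\min\{1,s/8\}$. The protection fails for graded rewards and does not extend to the diversity of correct solutions.

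## 1 INTRODUCTION

RLVR improves a large language model (LLM) by alternating between sampling responses and fitting an update to their verified rewards. Each fit is imperfect, and it is measured only on responses that the current model generates. Errors can therefore hide themselves. Once the correct responses to a prompt have become rare, misjudging them adds almost nothing to the loss.

Anonymous (2027) proposes a joint policy–value objective with two KL anchors and argues that both are needed. Its regret bound assumes that the optimal policy lies in the trust region of every iterate, which limits this kind of drift by hypothesis. Its theoretical case for the second anchor compares two upper bounds. Other recent analyses show that anchoring to the previous iterate yields a good policy after a prescribed number of rounds (Huang et al., 2026; Zhang & Zhang, 2026). For greedy sampling with a fixed reference and general function classes, the available bounds carry a factor $e^{\Theta(1/\beta)}$ (Wu et al., 2025; Wang et al., 2026). These results leave open what a small loss guarantees about an indefinitely long run, and how the two weights interact.

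We answer this question with upper and lower bounds.

- We prove a fading-memory certificate. On each prompt, the current error is bounded by a weighted sum of the recent losses, whatever happened earlier.
- We determine the long-run amplification for all $\zeta\ge0$ and all small $\beta$, up to polylogarithmic factors. We locate the threshold in $\zeta$ and find the exact constant above it.
- With tuned anchors, loss $\varepsilon$ gives error $O(\varepsilon/p+\varepsilon\log^2(1/\varepsilon))$ at every late iterate. No tuning improves this by more than a factor of order $(\log\log(1/\varepsilon))^2$.
- We show that the guarantee needs the reference anchor and the lower bound on the implied reward. It fails for graded rewards and for the KL-regularized regret.

## 2 PRELIMINARIES

An *instance* consists of finite sets of prompts and complete responses, a prompt distribution $\rho$, a positive reference policy $\pi_{\rm ref}$, and a reward $R(x,y)\in\{0,1\}$. We fix $p\in(0,1/2]$ and require $\pi_{\rm ref}(R=1\mid x)\ge p$ for every prompt. Token-level log ratios sum to response-level log ratios, so the response length plays no role. Define
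$$\operatorname{err}(\pi)=\mathbb P_{x\sim\rho,\,y\sim\pi}(R=0),\qquad J(\pi)=\mathbb E_{x\sim\rho,\,y\sim\pi}\Big[R-\beta\log\frac{\pi}{\pi_{\rm ref}}\Big].$$
Throughout,
$$\lambda=\beta+\zeta>0,\qquad \alpha=\beta/\lambda,\qquad \gamma=1-\alpha,\qquad L=\log(1/\beta).$$
The constants $c,C,\beta_0,\varepsilon_0$, and those hidden by $\lesssim$, are positive and universal.

## 3 MAIN QUESTION

A *run* starts at $\pi_0=\pi_{\rm ref}$ and produces positive policies $\pi_t$ and values $V_t$. The *implied reward* of round $t$ is
$$f_t(x,y)=V_t(x)+\beta\log\frac{\pi_t(y\mid x)}{\pi_{\rm ref}(y\mid x)}+\zeta\log\frac{\pi_t(y\mid x)}{\pi_{t-1}(y\mid x)}. \tag{3.1}$$
The population objective of Anonymous (2027) is then
$$\mathcal L_t=\mathbb E_{x\sim\rho}\,\ell_t(x),\qquad \ell_t(x)=\mathbb E_{y\sim\pi_{t-1}(\cdot\mid x)}(f_t-R)^2 .$$

**Definition 1** (Long-Run Error). *A run is admissible if every $f_t$ takes values in $[0,1]$. Set*
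$$\mathcal E(\varepsilon)=\sup\ \limsup_{T\to\infty}\operatorname{err}(\pi_T),$$
*where the supremum is over instances and admissible runs with $\mathcal L_t\le\varepsilon$ for all $t$.*

The exact update has $f_t=R$, so it is admissible from any current policy. Admissibility corresponds to the bounded reward class of KL-regularized bandit theory. We assume nothing else about the model or the optimizer. The question is how $\mathcal E$ depends on $\beta$, $\zeta$ and $p$.

Our starting point is the known averaging form of regularized updates (Vieillard et al., 2020), written as a flow on complete responses.

**Lemma 3.1** (Credit and Flow). *Let $\beta>0$. On each prompt, define the credit $F_t$, the flow $w_t$ and the total flow $Z_t$ by*
$$F_0=0,\qquad F_t=\gamma F_{t-1}+\alpha f_t,\qquad w_t=\pi_{\rm ref}\,e^{F_t/\beta},\qquad Z_t=\sum_yw_t(y).$$
*Then $\pi_t=w_t/Z_t$ and $w_t=w_{t-1}e^{(f_t-F_{t-1})/\lambda}$. Every sequence $(f_t)$ arises from a run, and admissible runs have $F_t\in[0,1]$.*

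## 4 REASONING FLOW UNDER FITTING ERRORS

### 4.1 A Fading-Memory Certificate

Since credit is nonnegative, the flow through correct responses never falls below $p$. They can become very rare only if wrong responses acquire credit. The reference anchor makes such credit decay, so it must be renewed. The last-iterate anchor prevents a wrong response from becoming likely before it is likely enough to affect the loss. Together, the anchors force persistent error to appear as persistent loss.

The next theorem makes this precise. Fix a prompt, write $e_T=\pi_T(R=0\mid x)$, and set $\ell_t=0$ for $t\le0$.

**Theorem 4.1** (Certificate). *Let $0<\eta\le1/4$, $0<\beta\le\eta^2$, $\zeta\ge\sqrt\beta$ and $D\ge1$. Put $\tau=\lceil\eta/\alpha\rceil$, $K=\lceil L/\alpha\rceil$, $G=\eta^{-2}e^{1/\zeta}\mathbf 1\{\eta\zeta<1\}$, and*
$$S_T=\sum_{k=0}^{K+\tau-1}\Big(\frac{e^{7\eta}\gamma^k}{4\zeta\beta D}+2G\Big)\ell_{T-k},\qquad \bar\ell_T=\frac1\tau\sum_{k=0}^{\tau-1}\ell_{T-k}.$$
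*Every admissible run satisfies, for all $T\ge\tau$,*
$$e_T\le\frac{S_T}{1-\eta}+\frac{e^{D+2/\eta}}{p}\Big(\frac{4e^{\sqrt{8D}}}{\eta}\,\bar\ell_T+e^{-\eta/(3\beta)}\Big).$$

The bound is affine in the losses, so it can be averaged over prompts and over the randomness of training. It also proves recovery: a window of small losses restores accuracy after any earlier collapse.

### 4.2 Limits of the Protection

First, the last-iterate anchor gives no long-run guarantee by itself.

**Proposition 4.2** (No Reference Anchor). *If $\beta=0$, then $\mathcal E(\varepsilon)=1$ for all $\zeta>0$ and $\varepsilon>0$.*

Second, it matters that every suboptimal response has the lowest reward an update can imply.

**Proposition 4.3** (Range and Partial Credit). *Let $\beta>0$ and $\zeta\ge0$.*

*(a) Allow implied rewards in $[-a,1]$, where $a>0$. If $\varepsilon>(1+a)^2e^{-a/\beta}$, some run with all losses at most $\varepsilon$ has limiting accuracy at most $e^{-a/\beta}$.*

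*(b) Allow rewards in $\{0,\frac12,1\}$. If $\varepsilon>e^{-1/(2\beta)}$, some admissible run with all losses at most $\varepsilon$ earns reward $1$ with limiting probability at most $e^{-1/(2\beta)}$.*

Third, the anchors protect accuracy but not diversity.

**Proposition 4.4** (Loss of Diversity). *Let $\beta>0$, $\zeta\ge0$ and $2e^{-1/\beta}<\varepsilon<1$. Some admissible run with all losses at most $\varepsilon$ converges to a policy $\pi_\infty$ with the following properties. On every prompt it gives probability at least $1-\varepsilon$ to a single correct response of reference probability $e^{-1/\beta}/\varepsilon$. Moreover,*
$$\max_\pi J(\pi)-J(\pi_\infty)\ge1-\varepsilon-\beta\log\frac{2}{p\varepsilon}.$$

For fixed $p$, a long-run bound on the regularized regret therefore needs either exponentially small losses or a further assumption, such as the trust-region hypothesis of Anonymous (2027).

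## 5 LONG-RUN GUARANTEE

We now determine the amplification. Let
$$A=\frac1p+\frac1{\beta^2}+\frac{e^{1/\lambda}}{\beta}.$$

**Theorem 5.1** (Amplification). *For all $0<\beta\le\beta_0$, $\zeta\ge0$ and $\varepsilon>0$,*
$$c\min\Big\{1,\frac{A\varepsilon}{\log^3A}\Big\}\le\mathcal E(\varepsilon)\le CA\varepsilon\log^6A+\frac Cp\,e^{-1/(12\beta)}.$$
*If $\zeta\ge\sqrt\beta$, the factor $\log^6A$ can be deleted. In that case the upper bound holds for $\mathbb E\operatorname{err}(\pi_T)$ at every $T\ge\lambda/\beta$, for any random admissible run with $\mathbb E\mathcal L_t\le\varepsilon$ for all $t$.*

Some exponentially small term is unavoidable, because the regularized optimum itself makes errors. The three terms of $A$ come from three ways to fail: ignoring the correct responses, slightly overrating all wrong responses, and greatly overrating a rotating set of rare wrong responses. Only the last depends on $\zeta$, and the next theorem identifies where it stops mattering.

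**Theorem 5.2** (Sharp Threshold and Constant). *Fix $p$ and $s>0$. Let $\beta\to0$, with any $\zeta=\zeta(\beta)\ge0$, and put $\varepsilon=s\beta^2L$.*

*(a) If $1/\lambda\le L-3\log L$, then $\mathcal E(\varepsilon)\to\min\{1,s/8\}$.*

*(b) If $1/\lambda\ge L+3\log L$, then $\mathcal E(\varepsilon)\to1$.*

*In all cases, $\liminf\mathcal E(\varepsilon)\ge\min\{1,s/8\}$.*

Thus a last-iterate weight slightly above $1/\log(1/\beta)$ gives all the long-run protection that any weight can give. The run that attains the constant $1/8$ is not stationary. Groups of prompts first lose diversity and then collapse at staggered times.

For scale, Anonymous (2027) uses $\beta=10^{-3}$, for which $1/L\approx0.145$. Its choices $\zeta=0.3$ and $\zeta=10^{-3}$ lie on opposite sides of this value. Our worst-case statements do not predict the outcome of those particular finite runs.

**Corollary 5.3** (Tuned Anchors). *For $\varepsilon\le\min\{p,\varepsilon_0\}$,*
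$$\frac\varepsilon p+\frac{\varepsilon\log^2(1/\varepsilon)}{(\log\log(1/\varepsilon))^2}\ \lesssim\ \inf_{\beta,\zeta}\mathcal E(\varepsilon)\ \lesssim\ \frac\varepsilon p+\varepsilon\log^2(1/\varepsilon).$$
*The upper bound holds with $\zeta=1$ and $\beta=1/(12\log(1/\varepsilon))$.*

Finally, the loss condition can be met with one rollout per sampled prompt.

**Corollary 5.4** (Finite Rollouts). *Let $0<\beta\le\beta_0$ and $\zeta\ge1/L$. In each round, choose a class of at most $N$ admissible policy–value pairs, one of which has population loss at most $\varepsilon_{\rm app}$. Then minimize the empirical loss over this class on $n$ fresh independent draws $x\sim\rho$, $y\sim\pi_{t-1}$. For every $T\ge\lambda/\beta$,*
$$\mathbb E\operatorname{err}(\pi_T)\lesssim\Big(\frac1p+\frac1{\beta^2}\Big)\Big(\varepsilon_{\rm app}+\frac{\log N}{n}\Big)+\frac{e^{-1/(12\beta)}}{p}.$$

This bound has rate $1/n$ and no dependence on $T$. Theorem 5.2 of Anonymous (2027) has rate $n^{-1/4}$ and needs its trust-region and value-selection hypotheses. It concerns the regularized regret, and Proposition 4.4 explains why we measure accuracy instead.

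## 6 CONCLUSION

With binary rewards, the two anchors together turn a polynomially small training loss into a permanent accuracy guarantee, which neither gives alone. Three limitations remain. Admissibility is an assumption that an unconstrained LLM update need not satisfy. The lower bounds describe what the loss can certify, rather than what a particular optimizer does. Outside the regime of Theorem 5.2, the bounds on the amplification differ by polylogarithmic factors.

## REFERENCES

A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

Anonymous. Principled reinforcement learning with verifiable rewards: Understanding LLM reasoning via diffusive flow. Submitted to *ICLR*, 2027.

S. Cen, C. Cheng, Y. Chen, Y. Wei, and Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*, 2022.

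M. Freidlin and A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.

Z. Gao et al. REBEL: Reinforcement learning via regressing relative rewards. *NeurIPS*, 2024.

A. Huang, N. Jiang, S. Kakade, S. Malladi, A. Krishnamurthy, and D. Foster. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467, 2026.

O. Nachum, M. Norouzi, K. Xu, and D. Schuurmans. Trust-PCL: An off-policy trust region method for continuous control. arXiv:1707.01891, 2017.

R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*, 2023.

P. Richemond et al. Offline regularised reinforcement learning for large language models alignment. arXiv:2405.19107, 2024.

N. Vieillard, T. Kozuno, B. Scherrer, O. Pietquin, R. Munos, and M. Geist. Leverage the average: An analysis of KL regularization in reinforcement learning. *NeurIPS*, 2020.

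Z. Wang, H. Hong, and H. Wang. When greedy sampling explores: KL-regularized contextual bandits without eluder-dimension dependence. arXiv:2609.13564, 2026.

D. Wu, C. Shi, J. Yang, and C. Shen. Greedy sampling is provably efficient for RLHF. arXiv:2510.24700, 2025.

Z. Xu, Q. Lu, C. Yu, and T. Zhao. Approximation of log-partition function in policy mirror descent induces implicit regularization for LLM post-training. arXiv:2602.05933, 2026.

X. Zhang and T. Zhang. Gibbs-gap policy optimization for off-policy RL with verifiable rewards. arXiv:2610.20814, 2026.

## A TECHNICAL PROOFS FOR SECTION 3

***Proof of Lemma 3.1.*** Equation (3.1) is equivalent to
$$\beta\log(\pi_t/\pi_{\rm ref})=\gamma\beta\log(\pi_{t-1}/\pi_{\rm ref})+\alpha(f_t-V_t).$$
Induction gives $\pi_t\propto w_t$. Given any $f_t$, exactly one $V_t$ normalizes $\pi_t$. The remaining claims follow from the recursion for $F_t$. □

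The following device produces our lower bounds. A *script* is a single prompt with $[0,1]$-valued sequences $(F_t,f_t)_{t\le0}$ that obey the credit recursion. It has losses $\ell_t$ and a final error $e_0$. It need not start from the reference policy.

**Lemma A.1** (Staging). *Let $\beta>0$. Take finitely many scripts on a common response set, with weights $\rho_k\ge0$ such that $\sum_k\rho_k\le1$ and $\sup_t\sum_k\rho_k\ell^{(k)}_t<\varepsilon$. Then $\mathcal E(\varepsilon)\ge\sum_k\rho_ke_0^{(k)}$.*

*For a single constant script of weight one, some admissible run with losses at most $\varepsilon$ converges to the script's policy on every prompt.*

***Proof.*** Replace prompt $k$ by $M$ copies of probability $\rho_k/M$. Put any remaining probability on a prompt that always receives $f=R$. Choose $N\ge1$ with $e^{2\gamma^N/\beta}\le1+1/M$.

Once a copy has received its script's implied rewards for at least $N$ consecutive rounds, its credit is within $\gamma^N$ of the script's credit, whatever its initial state. Its loss and error are then within $1/M$ of the script's.

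Number all the copies $j=1,2,\dots$, and form an epoch ending at time $0$. Copy $j$ receives $f=R$, at zero loss, through time $-jN$, and follows its script afterwards. At any time at most one copy is in its first $N$ scripted rounds, and that copy contributes at most $1/M$ to the loss. The total loss is thus at most $\sum_k\rho_k\ell_t^{(k)}+2/M$, which is below $\varepsilon$ for large $M$. The final error is at least $\sum_k\rho_ke_0^{(k)}-1/M$.

The epoch works from any initial state, so we may repeat it forever. Letting $M\to\infty$ proves the first claim. For the second, continue the constant script after the first epoch. □

## B TECHNICAL PROOFS FOR SECTION 4

Fix a prompt and an admissible run. Let $X_t=(1-R)F_t$ be the credit held by wrong responses. We track it with test functions whose thresholds rise as we go back in time. For $\zeta>0$, $d>0$ and $u=\beta/\eta$, define
$$a_k=u+u\gamma^{-k},\qquad d_k=d\gamma^{-k},\qquad h_k(z)=\min\{1,(z-a_k)_+/d_k\}.$$
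These satisfy $h_k(\gamma z+\alpha u)=h_{k+1}(z)$.

**Lemma B.1.** *For $0<\eta\le1/4$, $t\ge1$ and $k\ge0$,*
$$\mathbb E_{\pi_t}h_k(X_t)\le\mathbb E_{\pi_{t-1}}h_{k+1}(X_{t-1})+\Big(\frac{e^{3\eta}}{4\zeta d_k}+2G\Big)\ell_t .$$

***Proof.*** We use the elementary bound $\zeta^2e^{1/\zeta}\ge e^2/4>e^\eta$. If $\sqrt{\ell_t}>\eta\zeta$, then $\eta\zeta<1$ and $G\ell_t\ge1$, so the claim holds. Assume $\sqrt{\ell_t}\le\eta\zeta$.

Write $\mathbb E$ for $\mathbb E_{\pi_{t-1}}$, and abbreviate $h=h_{k+1}$, $a=a_{k+1}$, $b=d_{k+1}$. Set
$$\Delta=f_t-R,\qquad X=\min\{X_{t-1},a+b\},\qquad \psi=\frac\alpha\gamma(\Delta-u)_+,\qquad \varphi=h(X+\psi),$$
and let $U=\mathbb Eh(X)=\mathbb Eh(X_{t-1})$. On wrong responses $X_t\le\gamma(X_{t-1}+\psi)+\alpha u$, so $h_k(X_t)\le\varphi$. On correct responses both $h_k(X_t)$ and $\varphi$ vanish.

*Changing the weights.* The policy $\pi_t$ reweights $\pi_{t-1}$ by $e^{(f_t-F_{t-1})/\lambda}$. Replace this weight by $e^{(\Delta-X)/\lambda}$. Weights decrease only on correct responses, where $\varphi=0$. They increase only where $X_{t-1}>a+b$, where $\varphi=1$. The weighted mean of $\varphi$ therefore cannot decrease. With $z_0=a+bU$ and $\omega=e^{(\Delta-X+z_0)/\lambda}$, we get
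$$\mathbb E_{\pi_t}h_k(X_t)-U\le\frac{\mathbb E[\varphi-h(X)]+\mathbb E[(\varphi-U)(\omega-1)]}{\mathbb E\omega}. \tag{B.1}$$

*The denominator.* Since $X\le a+bh(X)$, we have $\mathbb EX\le z_0$. Jensen's inequality gives $\mathbb E\omega\ge e^{-\sqrt{\ell_t}/\lambda}\ge e^{-\eta}$.

*The first term.* Since $(\Delta-u)_+\le\Delta^2/(4u)$ and $\gamma b=d_k$,
$$\mathbb E[\varphi-h(X)]\le\frac{\mathbb E\psi}{b}\le\frac{\alpha\ell_t}{4ud_k}\le\frac{\eta\ell_t}{4\zeta d_k}.$$

*The second term.* Put $\xi=X+\psi-z_0$ and $\Delta'=\Delta+\psi$. Then
$$\varphi-U=h(z_0+\xi)-h(z_0),\qquad \omega=e^{(\Delta'-\xi)/\lambda},\qquad |\Delta'|\le|\Delta|/\gamma .$$
The product $(\varphi-U)(\omega-1)$ can be positive only when $\xi$ and $\Delta'-\xi$ have the same sign. In that case $|\Delta'-\xi|\le|\Delta'|$ and $|\xi||\Delta'-\xi|\le\Delta'^2/4$. Using $|\varphi-U|\le\min\{1,|\xi|/b\}$ and $|e^z-1|\le e^{|z|}\min\{1,|z|\}$, we obtain
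$$(\varphi-U)(\omega-1)\le e^{|\Delta|/\zeta}\min\Big\{1,\frac{\Delta^2}{4\zeta d_k}\Big\}.$$
If $|\Delta|\le\eta\zeta$, this is at most $e^\eta\Delta^2/(4\zeta d_k)$. Otherwise it is at most $G\Delta^2$, because the log-convex function $e^{z/\zeta}/z^2$ is at most $G$ at both endpoints of $[\eta\zeta,1]$.

Substitute these bounds into (B.1), and use $e^\eta(e^\eta+\eta)\le e^{3\eta}$ and $e^\eta\le2$. □

The next lemma says that the correct responses either gain flow or contribute to the loss.

**Lemma B.2.** *Let $\beta>0$, $\zeta\ge0$, $0<\eta\le1/4$ and $T\ge\tau=\lceil\eta/\alpha\rceil$. Suppose that $Q\ge\sum_{R=1}w_T$, and that $Z_t\le MQ$ for $T-\tau\le t<T$. Then*
$$\frac1Q\le\frac1p\big(4M\bar\ell_T+e^{-\eta/(3\beta)}\big).$$

***Proof.*** Let $\nu=\pi_{\rm ref}(\cdot\mid R=1)$, and let $m$ be the average of $\mathbb E_\nu(1-f_t)^2$ over $T-\tau<t\le T$. Credit is nonnegative, so $\pi_{t-1}\ge\pi_{\rm ref}/(MQ)$ in these rounds. Hence $\bar\ell_T\ge pm/(MQ)$, which proves the claim if $m\ge1/4$.

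If $m<1/4$, Cauchy–Schwarz shows that the average of $\mathbb E_\nu f_t$ is at least $1/2$. Since $\gamma^{\tau-1}\ge1-\alpha(\tau-1)\ge3/4$,
$$\mathbb E_\nu F_T\ge\alpha\gamma^{\tau-1}\tau/2\ge\eta/3.$$
Jensen's inequality now gives $Q\ge pe^{\eta/(3\beta)}$. □

***Proof of Theorem 4.1.*** Take $d=\beta D$ and $v=d+2u$. Define
$$P_t=\pi_t(X_t\ge v),\qquad Q_t=e^{v/\beta}+\sum_{R=1}w_t.$$
The wrong responses with credit below $v$ have total flow at most $e^{v/\beta}$. Consequently,
$$e_t\le P_t+e^{v/\beta}/Q_t,\qquad (1-P_t)Z_t\le Q_t. \tag{B.2}$$

We have $h_0=1$ on $[v,\infty)$. We also have $h_K=0$ on $[0,1]$, because $a_K\ge\beta e^{\alpha K}\ge1$. Iterating Lemma B.1, and using $X_0=0$ if time $0$ is reached, gives
$$P_t\le\sum_{k<K}\Big(\frac{e^{3\eta}\gamma^k}{4\zeta\beta D}+2G\Big)\ell_{t-k}.$$
The hypotheses imply $\alpha\le\eta$. Thus $\alpha\tau\le2\eta$ and $\gamma^{-\tau}\le e^{2\alpha\tau}\le e^{4\eta}$. It follows that $P_t\le S_T$ for $T-\tau\le t\le T$.

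If $S_T\ge1-\eta$, the theorem is trivial. Otherwise (B.2) gives $Z_t\le Q_t/\eta$ on this window. The definition of $S_T$ also gives $\tau\bar\ell_T\le4\lambda\beta D$.

We next show that $Q_t$ cannot fall quickly. Let $q$ give probability $w_{t-1}(y)/Q_{t-1}$ to each correct $y$, and the remaining probability to a dummy point at which $f_t=1$. Since $F_{t-1}\le1$, for $T-\tau<t\le T$ we have
$$\frac{Q_t}{Q_{t-1}}\ge\mathbb E_qe^{-(1-f_t)/\lambda}\ge\exp\Big(-\frac{\sqrt{\mathbb E_q(1-f_t)^2}}{\lambda}\Big)\ge\exp\Big(-\frac{\sqrt{\ell_t/\eta}}{\lambda}\Big).$$
By Cauchy–Schwarz,
$$\sum_{T-\tau<t\le T}\frac{\sqrt{\ell_t/\eta}}\lambda\le\frac1\lambda\sqrt{\frac\tau\eta\cdot\tau\bar\ell_T}\le\frac1\lambda\sqrt{\frac2\alpha\cdot4\lambda\beta D}=\sqrt{8D}.$$
Lemma B.2 therefore applies with $Q=Q_T$ and $M=e^{\sqrt{8D}}/\eta$. Insert its conclusion into (B.2), noting that $v/\beta=D+2/\eta$. □

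***Proof of Proposition 4.2.*** Here $\pi_t\propto\pi_{t-1}e^{f_t/\zeta}$. Take $M\ge2/\varepsilon$ equally likely prompts, each with one correct and one wrong response, and treat them one at a time. An untreated prompt receives $f=R$. The current prompt receives $f=1-R$ until its accuracy is below $1/M$. From then on it receives $f=0$, which freezes its policy with loss below $1/M$. The total loss never exceeds $2/M$, and the error is eventually at least $1-1/M$. Let $M\to\infty$. □

***Proof of Proposition 4.3.*** Use a constant script $f=F$ with two responses, the better of which has reward $1$ and reference probability $p$.

For (a), give the better response credit $-a$, and give the other response reward and credit $0$. The better response has probability at most $e^{-a/\beta}$, so the loss is at most $(1+a)^2e^{-a/\beta}$.

For (b), give the better response credit $0$, and give the other response reward and credit $1/2$. The probability of the better response equals the loss and is at most $e^{-1/(2\beta)}$.

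The proof of Lemma A.1 uses only that credits and losses are bounded and that $f=R$ has zero loss. It therefore applies in both cases. □

***Proof of Proposition 4.4.*** Put $r=e^{-1/\beta}/\varepsilon<1/2$. Take three responses with rewards $(0,1,1)$ and reference probabilities $(1-p-r,p,r)$, and use the constant script $f=F=(0,0,1)$. Its total flow is $Z=1-r+1/\varepsilon\in(1/\varepsilon,2/\varepsilon)$. Its loss is $p/Z<\varepsilon$, and the third response has probability at least $1-\varepsilon$. Its policy satisfies
$$J=\mathbb E[R-F]+\beta\log Z\le\varepsilon+\beta\log(2/\varepsilon).$$
Conditioning $\pi_{\rm ref}$ on correctness gives a policy with $J\ge1+\beta\log p$. Apply Lemma A.1. □

## C TECHNICAL PROOFS FOR SECTION 5

Under the hypotheses of Theorem 4.1, we have $\sum_k\gamma^k\le1/\alpha$, $\alpha\zeta=\gamma\beta$ and $K+\tau\le4\zeta L/\beta$. If $\mathbb E\mathcal L_t\le\varepsilon$ for all $t$, averaging the certificate gives
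$$\mathbb E\operatorname{err}(\pi_T)\le\frac{\varepsilon}{1-\eta}\Big(\frac{e^{7\eta}}{4\gamma\beta^2D}+\frac{8G\zeta L}{\beta}\Big)+\frac{e^{D+2/\eta}}p\Big(\frac{4e^{\sqrt{8D}}}\eta\varepsilon+e^{-\eta/(3\beta)}\Big). \tag{C.1}$$
Also, $1/\zeta-1/\lambda\le\beta/\zeta^2\le1$, so $e^{1/\zeta}\le e^{1+1/\lambda}$.

***Proof of Theorem 5.1.***

**Upper bound for $\zeta\ge\sqrt\beta$.** Take $\eta=1/4$ and $D=1$ in (C.1). It remains to check that $G\zeta L/\beta\lesssim A$. If $\zeta\ge4$, then $G=0$. If $\zeta L\le2$, then $G\zeta L\lesssim e^{1/\lambda}$. In the remaining case, $G\zeta L\lesssim L\beta^{-1/2}\lesssim1/\beta$.

**Upper bound for $\zeta<\sqrt\beta$.** Fix a prompt and put
$$I_t=\sum_{R=0}\pi_{\rm ref}\,(e^{F_t/\beta}-e^2)_+,\qquad Q_t=e^2+\sum_{R=1}w_t,\qquad r_t=\frac{I_t}{Q_t},\qquad b_t=\frac{16e^{1/\lambda}\ell_t}{\beta^2}.$$
Then $Z_t\le I_t+Q_t$ and $e_t\le r_t+e^2/Q_t$. We claim that
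$$I_t\le(1-\alpha/2)I_{t-1}+b_tZ_{t-1},\qquad Q_t\ge(1-\alpha/4)Q_{t-1}-b_tZ_{t-1}. \tag{C.2}$$
A wrong response with $f_t\le\beta$ contributes to $I_t$ only if $F_{t-1}>2\beta$. Its flow is then multiplied by at most $e^{-\alpha}\le1-\alpha/2$. The other wrong responses have $\pi_{t-1}$-probability at most $\ell_t/\beta^2$, and their flow grows by a factor of at most $e^{1/\lambda}$. This proves the first inequality. Correct responses with $f_t\ge1-\beta/4$ retain at least a fraction $1-\alpha/4$ of their flow, and the others have probability at most $16\ell_t/\beta^2$. This proves the second.

Let $N=\lceil5/(\alpha\beta)\rceil$, $T\ge2N$ and $B=\sum_{T-2N<t\le T}b_t$. If $B>\alpha/100$, then $e_T\le100B/\alpha$. Otherwise (C.2) gives two implications throughout this window.

- If $r_{t-1}>1$, then $I_t\le(1-\alpha/5)I_{t-1}$.
- If $r_{t-1}\le1$, then $Q_t\ge(1-0.27\alpha)Q_{t-1}$ and $r_t\le(1-\alpha/5)r_{t-1}+3b_t\le1$.

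Since $I_t\le e^{1/\beta}$ and $Q_t\ge1$, we have $r_t\le1$ for all $t\in[T-N,T]$. It follows that $r_T\le e^{-1/\beta}+3B$.

Take $\tau=\lceil1/(4\alpha)\rceil\le N$. Then $(1-0.27\alpha)^\tau\ge1/2$, so $Z_t\le4Q_T$ for $T-\tau\le t<T$. Applying Lemma B.2, we conclude that for every value of $B$,
$$e_T\le\frac{100B}{\alpha}+e^{-1/\beta}+\frac{e^2}p\big(16\bar\ell_T+e^{-1/(12\beta)}\big).$$
The prompt average of $B/\alpha$ is at most
$$\frac{C\varepsilon e^{1/\lambda}}{\alpha^2\beta^3}\le CA\varepsilon\,\lambda^2\beta^{-4}.$$
Since $\lambda\le2\sqrt\beta$, we have $\lambda^2\beta^{-4}\lesssim\lambda^{-6}\le\log^6A$.

**Lower bound.** We use three scripts. Each has one correct response, with reference probability $p$ and $f=F=0$, so its error is at least $1/2$. If its losses are at most $\kappa$, Lemma A.1 gives $\mathcal E(\varepsilon)\ge\frac12\min\{1,\varepsilon/\kappa\}$.

*Script 1.* One wrong response has $f=F=0$. The loss is $p$.

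*Script 2.* One wrong response has $f=F=2\beta L$. Then $Z\ge(1-p)\beta^{-2}$, so the loss is at most $4\beta^2L^2+\beta^2\le5\beta^2L^2$.

*Script 3, for $\lambda\le1/L$.* Take $N$ wrong responses of equal reference probability. Cycle through them, giving one of them $f=1$ in each round and the rest $f=0$. The periodic credits are
$$X^{(j)}=\frac{\alpha\gamma^j}{1-\gamma^N},\qquad 0\le j<N,$$
where $j$ counts the rounds since the response last received $f=1$, and $0^0=1$. These credits sum to one. The smallest, $x_N=X^{(N-1)}$, satisfies $x_1=1$ and $\gamma x_{N-1}/2\le x_N\le1/N$. Choose the least $N$ with $x_N\le\min\{\lambda,8\beta L\}$. Then $2\le N\le2/\beta$.

Let $W_j=(1-p)e^{X^{(j)}/\beta}/N$ be the flows. We have $W_0/W_{N-1}=e^{(1-x_N)/\lambda}\ge e^{1/\lambda-1}$. The loss is therefore
$$\frac{W_{N-1}+p}{Z}\le\big(1+Ne^{-x_N/\beta}\big)\,e^{1-1/\lambda}\,\frac{W_0}Z .$$

If $\lambda<8\beta L$, this is $\lesssim e^{-1/\lambda}/\beta$, and $\lambda^3\lesssim\beta^2$.

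If $\lambda\ge8\beta L$, then $\gamma\ge1/2$, and minimality of $N$ gives $x_N\ge2\beta L$. Thus $Ne^{-x_N/\beta}\le1$. Also $X^{(0)}\le\alpha+8\beta L\le9\alpha$, $NX^{(0)}\ge1$ and $W_{j+1}/W_j\ge e^{-X^{(0)}/\lambda}$. Summing a geometric series gives
$$\frac Z{W_0}\ge\frac{\lambda(1-e^{-1/\lambda})}{X^{(0)}}\ge\frac{\lambda^2}{18\beta}.$$

In both cases, Script 3 has loss
$$\kappa\lesssim\beta\lambda^{-3}e^{-1/\lambda}. \tag{C.3}$$

When $\lambda>1/L$, the third term of $A$ is at most the second, so Script 3 is not needed. Since $L$ and $1/\lambda$ are at most $\log A$, the best available script has $1/\kappa\gtrsim A/\log^3A$. □

***Proof of Theorem 5.2.***

**Part (b).** The function $z^3e^{-z}$ decreases for $z\ge3$. Hence (C.3) gives $\kappa\lesssim\beta^2=o(\varepsilon)$. In Script 3 the accuracy is at most the loss. Lemma A.1 with weight one gives $\mathcal E(\varepsilon)\ge1-\kappa\to1$.

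**Upper bound in (a).** Here $\lambda\ge1/L$, so $\gamma\to1$ and eventually $\zeta\ge\sqrt\beta$. Fix $\eta$ and take $D=(2-\eta)L$ in (C.1). Since $G\zeta\le e\eta^{-3}/(\beta L^3)$, the term containing $G$ is $O(1/L)$. The terms containing $1/p$ total $\beta^{\eta}e^{O(\sqrt L)}+o(1)\to0$. Therefore
$$\limsup\mathcal E(\varepsilon)\le\frac{se^{7\eta}}{4(1-\eta)(2-\eta)}.$$
Let $\eta\to0$, and use $\mathcal E\le1$.

**Lower bound.** By (b), we may assume $1/\lambda\le2L$, so $\alpha\to0$. Fix $\delta\in(0,1/2)$ and $0<s'<\min\{s,8\}$. Let $\sigma(z)=1/(1+e^{-z})$, and put
$$v=2\beta L,\qquad \theta_m=v\gamma^{-m},\qquad \mathcal K=\{k\ge1:(1+\delta)v\le\theta_k\le v/\delta\}.$$
Uniformly over $\mathcal K$, both $\theta_k$ and $\theta_k/\lambda$ tend to zero. For each $k\in\mathcal K$ we build a script in which a wrong response takes over at time $-k$.

*The script.* There is one wrong response $y_0$ and two correct responses $y_1,y_2$. Their reference probabilities are
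$$\big(q,\ p,\ qe^{-(1-\theta_k)/\beta}\big),$$
where normalization gives $q\ge1/4$. At time $-m$ their credits will be $(X_m,0,1-Y_m)$, with $X_m,Y_m\ge0$ and
$$X_m+Y_m=g_m:=(2\theta_k-\theta_m)_+ .$$
In particular, $X_m=Y_m=0$ for large $m$. The three flows are $qe^{X_m/\beta}$, $p$ and $qe^{(\theta_k-Y_m)/\beta}$. The share of $y_0$ within $\{y_0,y_2\}$ is $\sigma_m:=\sigma((g_m-\theta_k)/\beta)$.

For the step from time $-m$ to time $-m+1$, set $c_m=(g_{m-1}-\gamma g_m)/\alpha$ and use
$$f=\big(c_m(1-\sigma_m),\ 0,\ 1-c_m\sigma_m\big).$$
This yields $X_{m-1}+Y_{m-1}=g_{m-1}$. We have $c_m=2\theta_k$ when $g_m>0$, and $0\le c_m\le2\theta_k$ always. The implied rewards therefore lie in $[0,1]$.

*Loss on $y_0$ and $y_2$.* This is at most $c_m^2\sigma_m(1-\sigma_m)$. If $g_m>0$, that quantity equals $4\theta_k^2\,\sigma'((\theta_k-\theta_m)/\beta)$. If $g_m=0$, it is at most $\sigma_m\le e^{-v/\beta}=\beta^2$.

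*Loss on $y_1$.* For $j>k$ with $g_j>0$, the bound $\theta_j-\theta_k\ge(j-k)\alpha\theta_k$ gives $\sigma_j\le e^{-(j-k)\theta_k/\lambda}$. At most one index has $g_j=0$ and $c_j>0$. So for $m\ge k$,
$$Y_m\le\sum_{j>k}\alpha c_j\sigma_j\le2\alpha\theta_k\cdot\frac\lambda{\theta_k}+\beta^2\le3\beta .$$
For $m\le k$, it follows that
$$X_m\ge\gamma^{k-m}(\theta_k-3\beta)\ge v-3\beta.$$
At every time, then, $y_0$ or $y_2$ has flow at least $qe^{-3}\beta^{-2}$. The probability of $y_1$, which equals its contribution to the loss, is at most $41\beta^2$. The final error is at least $(1-41\beta^2)\sigma(2\delta L)$, which tends to one.

*Combining the scripts.* Let $\varepsilon'=s'\beta^2L$ and $\rho_k=\varepsilon'/(4\lambda\theta_k)$. Then
$$\sum_{k\in\mathcal K}\rho_k=\frac{s'}8\,\alpha\sum_{k\in\mathcal K}\gamma^k\ \longrightarrow\ \frac{s'}8\Big(\frac1{1+\delta}-\delta\Big)<1.$$
Fix $m$ and write $z_k=(\theta_k-\theta_m)/\beta$, so that $z_k-z_{k-1}=\theta_k/\lambda$. The combined loss in the step from time $-m$ is at most
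$$\varepsilon'\sum_{k\in\mathcal K}(z_k-z_{k-1})\sigma'(z_k)+42\beta^2\le\varepsilon'e^{v/(\delta\lambda)}+42\beta^2 .$$
Here we used $|(\log\sigma')'|\le1$ and $\int\sigma'=1$. The right side is $(1+o(1))\varepsilon'$ uniformly in $m$, so it is eventually below $\varepsilon$. Lemma A.1 gives
$$\liminf\mathcal E(\varepsilon)\ge\frac{s'}8\Big(\frac1{1+\delta}-\delta\Big).$$
Let $\delta\to0$ and $s'\to\min\{s,8\}$. □

***Proof of Corollary 5.3.*** The upper bound is Theorem 5.1 with the stated parameters. For the lower bound, Proposition 4.2 handles $\beta=0$. For every $\beta>0$, Script 1 gives error at least $\varepsilon/(2p)$.

It remains to obtain the second term. If $\beta\ge2/\log(1/\varepsilon)$, the exact run on a prompt with pass rate $1/2$ has limiting error $1/(1+e^{1/\beta})\ge\sqrt\varepsilon/2$, which suffices. Otherwise $\beta L\lesssim\log\log(1/\varepsilon)/\log(1/\varepsilon)$, and Script 2 gives the claim. □

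***Proof of Corollary 5.4.*** Condition on the past. Any random variable $Y\in[0,1]$ satisfies $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. Each candidate, with population loss $\mathcal L$ and empirical loss $\widehat{\mathcal L}$, therefore has $\mathbb Ee^{n(\mathcal L/2-\widehat{\mathcal L})}\le1$. Summing over the class and applying Jensen's inequality gives
$$\mathbb E\max(\mathcal L/2-\widehat{\mathcal L})\le(\log N)/n.$$
The empirical minimizer thus has $\mathbb E\mathcal L_t\le2\varepsilon_{\rm app}+2(\log N)/n$. Since $\zeta\ge1/L\ge\sqrt\beta$ and $e^{1/\lambda}\le1/\beta$, Theorem 5.1 completes the proof. □

## D ADDITIONAL WORKS

### D.1 Consistency Objectives

The two-anchor objective studied here is that of Anonymous (2027). Squared path consistency with a last-iterate penalty appears in Trust-PCL (Nachum et al., 2017). Richemond et al. (2024) fit a policy and a prompt-level value jointly from single responses. Reading a log policy ratio as a reward follows Rafailov et al. (2023).

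### D.2 Error Propagation under KL Regularization

Vieillard et al. (2020) show that KL and entropy regularization average the errors of successive rounds. Their bounds, and those of Cen et al. (2022), measure errors in the supremum norm, so an error cannot hide on a rare response. Agarwal et al. (2021) and Gao et al. (2024) use regression errors together with transfer or coverage conditions.

Wu et al. (2025) and Wang et al. (2026) exploit the density-ratio bounds that a bounded reward estimate gives relative to the reference. They fit on accumulated data and bound the regularized regret with factors $e^{\Theta(1/\beta)}$. Lemma B.2 starts from the same observation but keeps the actual total flow in place of its worst-case value.

### D.3 Reference Resets and Collapse

Huang et al. (2026) is the closest work. It shows that REINFORCE can lose coverage despite regularization to the base model. It also shows that resetting the reference gives sample and step complexities polynomial in the base coverage for softmax linear policies. Zhang & Zhang (2026) give a final-policy guarantee for reference refresh with binary rewards, and Xu et al. (2026) give one-step improvement bounds for regression updates. These positive results use a moving anchor alone. By Proposition 4.2, that setting admits no guarantee that is uniform in time and based only on the per-round squared loss.

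The takeover step in Theorem 5.2 was suggested by a principle of Freidlin & Wentzell (1984): the cheapest way to climb against a gradient flow is to follow its time reversal. The proof uses no result from that theory.
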